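\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Approximating Bayesian Network Classifiers of Bounded Tree-Width:\\ The Cost of Constant Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian network classifier with $n$ variables and tree-width $k$ computes a polynomial threshold function of tree-width at most $k$. Chubarian and Tur\'an showed that it has an approximate ordered binary decision diagram (OBDD) of size $n^{O(k)}$, if its probabilities are non-zero and their bit-length and the inverse error are polynomial in $n$. We show that such an exponent can be necessary even for beating random guessing by a constant. For every fixed $0<\gamma<1/4$, large $n$ and $C_\gamma\log\log n\le k\le n^{1/4}$, we construct a classifier of tree-width at most $k$ and accuracy at least $1-\gamma$, for which every OBDD of accuracy at least $1/2+\gamma$ has size $n^{\Omega(k)}$. For a sufficiently large fixed $k$, size $n^{\Omega(k)}$ is needed to come within $(\log n)^{-C/k}$ of the optimal accuracy, where $C$ is an absolute constant. For any fixed loss of accuracy in $(0,1/2)$, a size bound $F(k)\,\poly(n)$ requires $F(k)=2^{2^{\Omega(k)}}$. Under the same assumptions on the probabilities, $F(k)=2^{2^{O(k\log k)}}$ suffices.
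\end{abstract}

\section{Introduction}

The log-odds of a \emph{Bayesian network classifier (BNC)} is a polynomial whose terms lie inside the families of the network. A classifier of small tree-width therefore computes a \emph{polynomial threshold function (PTF)} of small tree-width. Chubarian, Joyce and Tur\'an~\cite{CJT} study these functions and their uses in explainability. The main algorithmic result presented there, due to Chubarian and Tur\'an~\cite{CT}, concerns compiling a classifier into an \emph{ordered binary decision diagram (OBDD)}, an approach to explanation which goes back to~\cite{CD}. It states that a BNC with $n$ variables, tree-width $k$ and non-zero $q$-bit conditional probabilities has an OBDD approximation of size
\begin{equation}\label{eq:ct}
\poly(n^k,q,1/\varepsilon),
\end{equation}
with error $\varepsilon$ under its own input distribution~\cite[Theorem~4]{CJT}.

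The factor $n^k$ appears because the OBDD follows a path-decomposition, and tree-width $k$ only guarantees path-width $O(k\log n)$. An approximation, however, may ignore some terms of the polynomial, and this can lower the path-width drastically. For example, deleting a suitable $1\%$ of the edges of any tree leaves a forest of constant path-width. So for additive error one may hope to replace $n^k$ by $2^{\poly(k/\varepsilon)}\poly(n)$. We show that this is impossible.

Our lower bounds hold even if the OBDD is only required to predict the class almost as well as the classifier does. We call the difference of the two accuracies the \emph{loss}. It is at most the additive error, which is at most the multiplicative error.

\medskip

{\bf Earlier Lower Bounds} Exact compilation needs exponential size already for linear threshold functions~\cite{HTKY}. Razgon proved $n^{\Omega(k)}$ lower bounds for representing CNFs of tree-width $k$ by OBDD~\cite{R14} and by read-once branching programs~\cite{R16}. Ku\v{c}era and Martinek~\cite{KM} recently transferred the first bound to a fixed MSO formula. These results concern exact representation. Their hard formulas are false almost everywhere, so under the uniform distribution a constant approximates them additively. Exponential lower bounds for approximation are known for OBDD~\cite{BSW} and d-DNNF~\cite{dCM}, but they do not give an $n^{\Omega(k)}$ bound in terms of tree-width. We know of no earlier result ruling out size $2^{O(k)}\poly(n,q)$ for constant additive error.

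\medskip

{\bf The Exponent in Approximate Compilation} Fix $0<\gamma<1/4$, let $n$ be large and let $C_\gamma\log\log n\le k\le n^{1/4}$. Theorem~\ref{thm:const} gives a classifier of tree-width at most $k$ and accuracy at least $1-\gamma$, such that OBDDs need size $n^{\Omega(k)}$ to reach accuracy $1/2+\gamma$. Thus a classifier can be right $99\%$ of the time, while being right $51\%$ of the time takes an OBDD as large as (\ref{eq:ct}), up to a constant factor in the exponent. The classifier is a majority of parities. Its conditional probabilities lie in $[1/4,3/4]$ and have $O(\log n)$ bits.

Theorem~\ref{thm:trade} covers smaller tree-widths. For large $n$, for $k_0\le k\le n^{1/4}$ and $\varepsilon\le\varepsilon_0$, loss $\varepsilon$ can require size
\[
2^{\,ck\,\min\{\log n,\ (1/\varepsilon)^{ck}\}},
\]
where $c,k_0,\varepsilon_0>0$ are absolute constants.

\medskip

{\bf A Doubly Exponential Dependence on Tree-Width} Some relation between $k,\varepsilon$ and $n$ is needed for an $n^{\Omega(k)}$ bound. By Theorem~\ref{thm:upper}, every BNC with non-zero $q$-bit probabilities has an OBDD with loss $\varepsilon$ and size $2^{(k/\varepsilon)^{O(k)}}qn^3$. For $q=O(\log n)$ and large $n$, the worst-case size for loss $\varepsilon$ is therefore as follows, with suitable constants $c,C>0$.
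\begin{itemize}
\item For fixed $0<\varepsilon<1/2$, it is at most $n^{3+o(1)}$ if $k\le c\log\log n/\log\log\log n$, and it is $n^{\Theta(k)}$ if $C\log\log n\le k\le n^{1/4}$.
\item For fixed $k\ge k_0$, it is at most $n^{3+o(1)}$ if $\varepsilon\ge(\log n)^{-c/k}$, and it is $n^{\Theta(k)}$ if $1/n\le\varepsilon\le(\log n)^{-C/k}$.
\end{itemize}
For constant loss, tree-width can thus be removed from the exponent of $n$, but only at a doubly exponential price (Corollary~\ref{cor:double}).

\medskip

{\bf Methods} In Sect.~\ref{sec:hyper} we construct a weighted hypergraph of tree-width $O(k)$ whose path-width stays $\Omega(k\log n)$ when, depending on the parameters, even most of its weight is deleted. The closest work is that of Dvo\v{r}\'ak and Sereni~\cite{DS}, who bound from above and below the tree-depth left after deleting a small fraction of the vertices of a graph of fixed tree-width. We use their weighting of a tree, and their layering argument in Sect.~\ref{sec:upper}. The additional difficulty here is that the remaining width must stay within a constant factor of $k\log n$.

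An OBDD need not work by deleting terms, as it may keep partial information about all of them. In Sect.~\ref{sec:poly} we show that a narrow OBDD approximating a sum of parities nevertheless yields a large set of terms which is narrow at all layers simultaneously. In Sect.~\ref{sec:bnc} we reduce approximating the value of the polynomial to classification.

\section{Preliminaries}

This section fixes the notation and collects the standard facts used later. We write $\log$ for the binary logarithm.

\subsection{Boolean functions}

Truth values are $\pm1$, and $\sgn(0)=1$. Unless stated otherwise, expectations, inner products $\langle f,g\rangle=\E[fg]$ and norms $\|f\|=\langle f,f\rangle^{1/2}$ refer to the uniform distribution. The product of the variables in a set $S$ is denoted by $\chi_S$. These parities form an orthonormal basis. We identify sets of variables with vectors over $GF(2)$. Parities of linearly independent sets are independent uniform signs.

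A \emph{sign sum} is a random variable $U=(y_1+\dots+y_t)/\sqrt t$, where $t\ge1$ and the $y_i$ are independent uniform signs. It satisfies $\E U^4\le3$ and $\E e^{uU}\le e^{u^2/2}$. By the Berry--Esseen theorem, its distribution function is uniformly within $O(t^{-1/2})$ of the standard normal distribution function $\Phi$. The following is a form of the level-1 inequality (see~\cite{OD}). Inequalities of this kind are used for one-way communication in~\cite{GKKRW}.

\begin{lemma}\label{lem:level}
Let $U_1,\dots,U_d$ be independent sign sums, and let $m$ be a random variable with at most $W$ values. Then $\sum_i\|\E[U_i\mid m]\|^2\le2\ln W$.
\end{lemma}
\begin{proof}
Consider a value of $m$ of probability $\alpha>0$, and let $u_i$ be the expectation of $U_i$ given this value. By Jensen's inequality,
$\alpha\, e^{\sum u_i^2}\le\E e^{\sum u_iU_i}\le e^{\sum u_i^2/2}$.
Thus $\sum u_i^2\le2\ln(1/\alpha)$. The average of this bound is twice the entropy of $m$, which is at most $2\ln W$.
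\end{proof}

\subsection{Widths}

A \emph{tree-decomposition} of a graph or hypergraph assigns a bag of vertices to each node of a tree. Each edge must lie in some bag, and the bags containing any given vertex must form a subtree. The \emph{tree-width} is the least possible maximal bag size, minus one. Using paths in place of trees gives the \emph{path-width}. An \emph{elimination forest} of a graph is a rooted forest on its vertices in which each edge of the graph joins a vertex to one of its ancestors. Its \emph{depth} is the largest number of vertices on a root-to-leaf path. Each clique lies on one such path.

\subsection{Bayesian Network Classifiers}

We follow~\cite{CJT}. A BNC $N$ is a Bayesian network on binary inputs $X=(X_1,\dots,X_n)$ and a binary class $C$ which is a parent of every input. The \emph{family} of $X_i$ consists of $X_i$ and the set $X_{\Pi_i}$ of its other parents. The tree-width of $N$ is that of the \emph{moral graph} on the inputs, in which each family is made a clique. With $P_N$ denoting the joint distribution, $N$ computes $f_N(x)=\sgn(P_N(x,1)-P_N(x,-1))$.

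The \emph{accuracy} of a Boolean function $h$ is $\Acc(h)=P_N(h(X)=C)$. Its \emph{loss} is
\begin{equation}\label{eq:loss}
\Acc(f_N)-\Acc(h)=\sum_{x\,:\,h(x)\ne f_N(x)}|P_N(x,1)-P_N(x,-1)|.
\end{equation}
This is at most the \emph{additive error} $P_N(h(X)\ne f_N(X))$. The \emph{multiplicative error} is the additive error divided by $P_N(f_N(X)=1)$.

\subsection{Ordered Binary Decision Diagrams}

An OBDD reads the variables in a fixed, arbitrary order. It has layers $0,\dots,n$, and the value of the $\ell$'th variable selects an edge from the current node in layer $\ell-1$ to layer $\ell$. The output is the label of the final node. In a \emph{real-valued} OBDD these labels are real numbers. The \emph{width} is the size of the largest layer, including the last one. Fixing or negating variables does not increase it. An OBDD of size $s$ whose edges may skip layers has a layered version of width at most $s$, so our lower bounds apply to its size too.

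The \emph{cut} $\ell$ splits the variables into the set $L$ of the first $\ell$ variables and the set $R$ of the others. When a cut is given, $m$ denotes the node reached in layer $\ell$. It is a function of the variables in $L$, and the output is a function of $m$ and the variables in $R$.

\section{A Hypergraph of Robustly Large Path-Width}\label{sec:hyper}

In this section we define the structure underlying the hard classifiers. The parameters are a real number $0<\rho\le1/2$ and integers
\[
a\ge2,\qquad b\ge1,\qquad K\ge1,\qquad 1\le D\le a^K .
\]
Let $\Delta=\lceil4/\rho^2\rceil$, and consider the complete $\Delta$-ary tree with depths $0,\dots,D-1$. A node $v$ of depth $t$ has weight $\mu(v)=\Delta^{-t}/D$, so the total weight is 1.

Each node owns $K$ \emph{cells}, numbered $1,\dots,K$. The cells are the vertices of the hypergraph, and its edges are the following bags $B_v$. Let $v$ have depth $t$, and let $u$ be its ancestor of depth $s\le t$. Then cell $j$ of $u$ belongs to $B_v$ iff
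\begin{itemize}
\item[(B1)] $j\le K\,2^{1-(t-s)/b}$, or
\item[(B2)] $j=1$, and for some $0\le i<K$ the number $a^i$ divides $s$ and $t-s<(b+1)a^i$.
\end{itemize}
Thus a bag has many cells of nearby ancestors, and a few cells at each of $K$ scales of distance. It contains all cells of its own node, and an initial segment of the cells of any other node.

Both conditions remain true if $t$ is decreased towards $s$, so the bags form a tree-decomposition. Rule (B1) contributes at most $2K\sum_{d\ge0}2^{-d/b}\le4bK$ cells to a bag, and (B2) contributes at most $(b+1)K$. Hence
\begin{equation}\label{eq:bag}
|B_v|\le6bK .
\end{equation}

Let $A$ be a set of nodes and let $\tau:A\to\mathbb Z$ assign positions to them. A cell is \emph{live at $\ell$} if it belongs to $B_v\cap B_{v'}$ for some $v,v'\in A$, possibly equal, with $\tau(v)\le\ell\le\tau(v')$.

\begin{lemma}\label{lem:live}
If $(1+2a/b)(1-\mu(A))\le1-\rho$, then for every $\tau$ there is an $\ell\in\tau(A)$ at which at least $\rho^2KD/8$ cells are live.
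\end{lemma}

The first step of the proof is the covering argument known as Pliss's lemma~\cite{Pl}. The last step is an averaged version of the three-branch argument for the path-width of trees (see~\cite{EST}).

\begin{proof}
Put $\eta=b/(2a)$. A \emph{path} means a root-to-leaf path $\pi=(\pi_0,\dots,\pi_{D-1})$. Depth $t$ is \emph{good} on $\pi$ if $\pi_t\in A$, and \emph{bad} otherwise. If $\pi$ meets $A$, let $\tau(\pi)$ be the position of its deepest node in $A$. Depth $t$ is an \emph{anchor} of $\pi$ if in every interval $[t,t']$ with $t\le t'<D$, the number of bad depths is at most $\eta$ times the number of good ones. In particular, anchors are good. Let $\lambda_\ell(u)$ be the number of cells of $u$ which are live at $\ell$. The word ``between'' includes the endpoints, in either order.

\smallskip
\emph{Step 1: there are many anchors.} Scan a path from the root. On meeting a depth $t$ which is not an anchor, select an interval $[t,t']$ witnessing this, and continue from $t'+1$. The selected intervals are disjoint, and all depths outside them are anchors. If the path has $d$ bad depths, then the intervals contain at most $d/\eta$ good ones. So there are at least $D-(1+1/\eta)d$ anchors.

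For a uniformly random path $\E d=(1-\mu(A))D$, so the expected number of anchors is at least $\rho D$. Let $\alpha_v$ be the probability that the depth of $v$ is an anchor of a random path through $v$. Then
\begin{equation}\label{eq:anchor}
\sum_v\mu(v)\alpha_v\ge\rho .
\end{equation}

\emph{Step 2: anchors give live cells.} We claim that if $t$ is an anchor of $\pi$ and $\ell$ is between $\tau(\pi_t)$ and $\tau(\pi)$, then
\begin{equation}\label{eq:chain}
\lambda_\ell(\pi_s)\ge K4^{-(s-t)}\quad\text{for some }s\ge t .
\end{equation}
If $t$ is the last good depth, then $\ell=\tau(\pi_t)$ and all $K$ cells of $\pi_t$ are live. Otherwise there are consecutive good depths $t\le t_1<t_2$ such that $\ell$ is between $\tau(\pi_{t_1})$ and $\tau(\pi_{t_2})$. Every cell common to the bags of these two nodes is live. Put $d=t_1-t$. The anchor property for $[t,t_2-1]$ gives
\begin{equation}\label{eq:gap}
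t_2-t_1-1\le\eta(d+1).
\end{equation}

Suppose that $2^d\le K$. As $\eta<b$, (\ref{eq:gap}) implies $t_2-t_1\le b(d+1)$. By (B1), both bags contain the first $\lfloor K2^{-d}\rfloor\ge K4^{-d}$ cells of $\pi_{t_1}$. So (\ref{eq:chain}) holds with $s=t_1$.

Suppose that $2^d>K$. Let $i$ be maximal with $a^i\le d/2+1$. Since $d/2+1<D\le a^K$, we have $i<K$. Let $s$ be the largest multiple of $a^i$ not exceeding $t_1$. Then $t_1-s\le a^i-1\le d/2$, so $s-t\ge d/2$. By maximality $d+1<2a^{i+1}$, so (\ref{eq:gap}) gives $t_2-t_1\le ba^i$. Hence $t_2-s<(b+1)a^i$, and by (B2) both bags contain the first cell of $\pi_s$. This proves (\ref{eq:chain}), as $1>K2^{-d}\ge K4^{-(s-t)}$.

\smallskip
\emph{Step 3: choosing $\ell$.} Take a uniformly random path $\pi$, and let $\Lambda$ be the number of cells live at $\tau(\pi)$, with $\Lambda=0$ if $\pi$ misses $A$. Let $\mathcal R_t$ be the subtree of $\pi_t$ with the subtree of $\pi_{t+1}$ removed, and let $\mathcal R_{D-1}=\{\pi_{D-1}\}$. These sets are disjoint.

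For a given $t$, choose another uniformly random path $\pi'$ through $\pi_t$. Let $\mathcal E_t$ be the event that
\begin{itemize}\itemsep0em
\item $t$ is an anchor of both paths,
\item the paths have no common node of depth greater than $t$, and
\item $\tau(\pi)$ is between $\tau(\pi_t)$ and $\tau(\pi')$.
\end{itemize}
Fix a path $\pi$ meeting $A$. If $\mathcal E_t$ holds, then Step 2 applied to $\pi'$ gives a node $u\in\mathcal R_t$ on $\pi'$, of some depth $s$, with
\[
\lambda_{\tau(\pi)}(u)\ge K\Delta^{-(s-t)}=K\Pr(u\in\pi'\mid\pi).
\]
A union bound over such nodes gives $K\Pr(\mathcal E_t\mid\pi)\le\sum_{u\in\mathcal R_t}\lambda_{\tau(\pi)}(u)$. Therefore $\E\Lambda\ge K\sum_t\Pr(\mathcal E_t)$.

Given $\pi_t=v$, the two paths are independent and identically distributed. Divide the paths through $v$ with anchor $t$ into two classes, according to whether their position is at least $\tau(v)$. With probability at least $\alpha_v^2/2-1/\Delta$, the paths $\pi,\pi'$ belong to the same class and share no node below $v$. This event is symmetric in the two paths. When it holds, one of $\tau(\pi),\tau(\pi')$ is between $\tau(v)$ and the other. Hence $\Pr(\mathcal E_t\mid\pi_t=v)\ge\frac12(\alpha_v^2/2-1/\Delta)$. By (\ref{eq:anchor}) and convexity,
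\[
\E\Lambda\ge\frac{KD}{2}\left(\frac{\rho^2}{2}-\frac1\Delta\right)\ge\frac{\rho^2KD}{8}.\qedhere
\]
\end{proof}

\section{Approximating Polynomials with OBDD}\label{sec:poly}

In this section we bound the width needed to approximate the value of a polynomial. We start with a general lemma and then apply it to a polynomial built on the hypergraph.

\subsection{From an OBDD to a Narrow Set of Terms}

Let $S_1,\dots,S_T$ be sets of variables, and let $z_1,\dots,z_T$ be distinct further variables. Consider the terms $y_j=z_j\chi_{S_j}$ and the polynomial $p=T^{-1/2}\sum_jy_j$. For $\G\subseteq[T]$ and a cut $\ell$, let
\[
V_L=\operatorname{span}\{S_j:j\in\G,\ z_j\in L\},\qquad
V_R=\operatorname{span}\{S_j:j\in\G,\ z_j\in R\},
\]
and put $d_\ell(\G)=\dim(V_L\cap V_R)$. This quantity underlies matroid path-width and the trellis complexity of linear codes~\cite{Ka}.

\begin{lemma}\label{lem:transfer}
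Let $g$ be computed by a real-valued OBDD of width $W$, and let $0<\rho<1$. There is a set $\G\subseteq[T]$ such that
\[
1-\frac{|\G|}{T}\le\frac{\|p-g\|^2}{1-\rho}
\qquad\text{and}\qquad
d_\ell(\G)\le\frac{2\ln W}{\rho}\ \text{ for every cut }\ell .
\]
\end{lemma}
\begin{proof}
For a cut $\ell$ and $F\subseteq R$, the \emph{class} $(\ell,F)$ consists of the parities $\chi_S$ with $S\cap R=F$. Any two classes, for the same or for different cuts, are disjoint or nested. The orthogonal projection of $p$ on the span of a class is $U\chi_F$, where $U$ depends only on the variables in $L$. Here $\|U\|^2$ is the fraction of the terms belonging to the class. Since $g$ is a function of $m$ and the variables in $R$, its projection has the form $\psi(m)\chi_F$.

Call the class \emph{forgotten} if $\|\E[U\mid m]\|^2\le\rho\|U\|^2$. In this case
\[
\|U-\psi(m)\|^2\ge\|U\|^2-\|\E[U\mid m]\|^2\ge(1-\rho)\|U\|^2 .
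\]
Let $\G$ consist of the terms which belong to no forgotten class. The maximal forgotten classes are disjoint and contain all other terms. Summing over them, Parseval's identity gives $\|p-g\|^2\ge(1-\rho)(1-|\G|/T)$.

Now fix a cut. Let $d_1$ be the rank of $\{S_j\cap L:j\in\G,\ z_j\in R\}$, and let $d_2$ be the rank of $\{S_j\cap R:j\in\G,\ z_j\in L\}$. If $S\in V_L\cap V_R$, then $S\cap L$ is in the span of the first family and $S\cap R$ is in the span of the second. So $d_\ell(\G)\le d_1+d_2$.

Choose terms giving a basis of each family, and consider the functions $U$ of their classes at this cut. A term of the first kind is the only term in its class, because $z_j\in F$. Its function $U$ is a multiple of $\chi_{S_j\cap L}$. The terms of the second kind lie in distinct classes, for which $F$ contains no $z$-variable. Their functions $U$ are multiples of sums of parities, each parity containing its own $z$-variable. Thus all parities occurring in the $d_1+d_2$ functions come from linearly independent sets, and the functions $U/\|U\|$ are independent sign sums. None of these classes is forgotten, so Lemma~\ref{lem:level} gives $\rho(d_1+d_2)\le2\ln W$.
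\end{proof}

\subsection{The Polynomial}\label{sub:poly}

Replace each cell of Sect.~\ref{sec:hyper} by $r=4\lceil\log(6/\rho)\rceil$ variables. By (\ref{eq:bag}), a bag now has at most $6brK$ variables.

Fix a list of $J\ge2/\rho$ vectors in $GF(2)^{6brK}$ such that for every non-zero vector $\xi$, the average of $(-1)^{\xi\cdot S}$ over the entries $S$ has absolute value at most $\rho/6$. This is a small-bias space~\cite{NN}. By Hoeffding's inequality and a union bound, a random list of length $J=O(brK/\rho^2)$ has this property with positive probability. The property survives the deletion of coordinates. Averaging over the $\xi$ orthogonal to a subspace of codimension $d$ shows that the subspace contains at most a fraction $2^{-d}+\rho/6$ of the list. Consequently,
\begin{equation}\label{eq:span}
\text{any fraction $\rho/3$ of the list spans a subspace of codimension at most $r/4$.}
\end{equation}

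For a node $v$ of depth $t$, delete coordinates so that the entries become subsets of the variables of $B_v$, and repeat the list $\Delta^{D-1-t}$ times. For each entry $S_j$ take a new variable $z_j$, and let
\[
y_j=\sigma z_j\chi_{S_j}
\]
be a \emph{term of $v$}. Here $\sigma$ is one more variable, common to all nodes. We call the resulting system of terms a \emph{block}. It has $JD\Delta^{D-1}$ terms, of which node $v$ has the fraction $\mu(v)$. For fixed $b$ and $\rho$ it has $O(KD\Delta^D)$ variables.

The \emph{polynomial of $M$ blocks} is $p=T^{-1/2}\sum_jy_j$, where the sum is over all $T$ terms of $M$ blocks on disjoint sets of variables. The $y_j$ are independent uniform signs, so $p$ is a sign sum.

\begin{prop}\label{prop:value}
Let $p$ be the polynomial of $M\ge1$ blocks. Let $g$ be computed by a real-valued OBDD of width $W$, which may also read other variables. If
\[
(1+2a/b)\,\|p-g\|^2\le(1-\rho)^3,
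\]
then $\ln W\ge\rho^3KD/8$.
\end{prop}
\begin{proof}
Fix the other variables and the $\sigma$-variables so that $\|p-g\|$ does not increase. After negating the $z$-variables in the blocks with $\sigma=-1$, Lemma~\ref{lem:transfer} applies and gives a set $\G$. Consider a block in which the fraction of terms belonging to $\G$ is largest. Let $A$ be the set of its nodes which have at least a fraction $\rho$ of their terms in $\G$. Then
\[
(1-\rho)(1-\mu(A))\le1-|\G|/T\le\|p-g\|^2/(1-\rho),
\]
so $A$ satisfies the assumption of Lemma~\ref{lem:live}.

For $v\in A$, let $\tau(v)$ be a cut which splits the $z$-variables of the terms of $v$ in $\G$ as evenly as possible. There are at least $\rho J\ge2$ such terms, so each side gets at least a third of them. Lemma~\ref{lem:live} gives a cut $\ell$ with at least $\rho^2KD/8$ live cells. Let $V_L,V_R$ refer to this cut.

Suppose that node $u$ has $\lambda\ge1$ live cells. The last of them lies in $B_v\cap B_{v'}$ for some $v,v'\in A$ with $\tau(v)\le\ell\le\tau(v')$. Then so do the others, since bags contain initial segments. Let $E_u$ be the coordinate subspace of their $r\lambda$ variables. At least a fraction $\rho/3$ of the terms of $v$ are in $\G$ and have their $z$-variable in $L$. By (\ref{eq:span}), $V_L$ contains a subspace of codimension at most $r/4$ in the coordinate space of $B_v$. So $V_L\cap E_u$ has codimension at most $r/4$ in $E_u$. Using $v'$, the same holds for $V_R\cap E_u$. Hence
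\[
\dim(V_L\cap V_R\cap E_u)\ge r\lambda-r/2\ge2\lambda .
\]
The spaces $E_u$ have disjoint supports, so $d_\ell(\G)\ge\rho^2KD/4$. As $d_\ell(\G)\le(2\ln W)/\rho$, the proposition follows.
\end{proof}

\section{Lower Bounds for Bayesian Network Classifiers}\label{sec:bnc}

In this section we turn the polynomial into a classifier and prove the two lower bounds.

\subsection{The Classifier}

Take $M$ blocks, with $T$ terms in total and polynomial $p$, and a power of two $0<\beta\le1/2$. In the network $N$ the class $C$ is uniform. The cell variables and the $\sigma$-variables have $C$ as their only parent, and they are uniform for both of its values. The parents of $z_j$ are $C$, the variable $\sigma$ of its block, and the variables in $S_j$. Its conditional distribution is such that $y_j=C$ with probability $(1+\beta)/2$.

All conditional probabilities lie in $[1/4,3/4]$ and have $1+\log(1/\beta)$ bits. Given $C=\pm1$, the blocks are independent, and the density of the input with respect to the uniform distribution is
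\begin{equation}\label{eq:dens}
\prod_j(1\pm\beta y_j)=(1-\beta^2)^{T/2}\exp\big(\pm p\sqrt T\operatorname{artanh}\beta\big).
\end{equation}
Thus $f_N=\sgn(p)$, the majority of the parities $y_j$.

To get a tree-decomposition of the moral graph of a block, add $\sigma$ to every bag. For every term $y_j$ of a node $v$, attach to the bag of $v$ a copy extended by $z_j$. So $N$ has tree-width at most $6brK+1\le7brK$.

A network with fewer than $n$ inputs can be padded with uniform inputs independent of everything else. This does not affect the lower bounds, since an OBDD can have these inputs fixed without lowering its accuracy.

\subsection{Constant Error}

\begin{theorem}\label{thm:const}
For every $0<\gamma<1/4$ there is a $c>0$ such that the following holds for all sufficiently large $n$ and all integers $k$ with $c^{-1}\log\log n\le k\le n^{1/4}$. There is a BNC $N$ with $n$ inputs, tree-width at most $k$ and $O(\log n)$-bit conditional probabilities in $[1/4,3/4]$, such that

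a) $\Acc(f_N)\ge1-\gamma$,

b) every OBDD of accuracy at least $1/2+\gamma$ has width at least $n^{ck}$.

\noindent In particular, this width is needed for additive error at most $1/2-2\gamma$.
\end{theorem}
\begin{proof}
The following constants depend only on $\gamma$:
\[
u=\sqrt{2\ln(1/\gamma)},\quad M=\lceil64u^6/\gamma^2\rceil,\quad\kappa=\gamma/M,\quad\rho=\kappa^2/6,\quad a=2,\quad b=\lceil8/\kappa^2\rceil .
\]
Let $K=\lfloor k/(7br)\rfloor$ and $D=\lfloor\frac14\log_\Delta n\rfloor$. If $c$ is small enough, then $D\le2^K$, as required. The network has tree-width at most $k$ and $O(n^{1/2}\log n)\le n$ inputs. Choose $\beta$ with $u\le\beta\sqrt T<2u$. For large $n$ we have $\beta\le1/2$.

For \emph{a)}, the variables $Cy_j$ are independent signs of mean $\beta$ under $P_N$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-\beta^2T/2}\le\gamma$.

For \emph{b)}, let $h$ have width $W$ and accuracy at least $1/2+\gamma$. Writing $\E_\pm$ for the expectation given $C=\pm1$, this means $\E_+h-\E_-h\ge4\gamma$. We use a hybrid argument. Switch the distributions of the blocks from class $-1$ to class $1$, one block at a time. Some step increases the expectation of $h$ by at least $4\gamma/M$. Fixing the other blocks suitably gives an OBDD $h'$ of width at most $W$ on a single block, with $\E_+h'-\E_-h'\ge4\kappa$.

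Let $p'$ be the polynomial of this block and put $\nu=\beta\sqrt{T/M}<2u/\sqrt M$. Then $\nu\le1$ and $\nu^3\le\kappa$ by the choice of $M$. Half the difference of the two densities of the block is
\[
\sum_{|I|\text{ odd}}\beta^{|I|}\prod_{j\in I}y_j=\nu p'+w,
\qquad\text{where}\qquad
\|w\|^2\le\sum_{d\ge3}\frac{\nu^{2d}}{d!}\le\nu^6 .
\]
Hence $2\kappa\le\nu\langle h',p'\rangle+\nu^3$, and so $\langle h',p'\rangle\ge\kappa$. Thus $\|p'-\kappa h'\|^2\le1-\kappa^2$. Moreover,
\[
(1+2a/b)(1-\kappa^2)\le1-\kappa^2/2=1-3\rho\le(1-\rho)^3 .
\]
Proposition~\ref{prop:value} applied to $\kappa h'$ gives $\ln W\ge\rho^3KD/8=\Omega(k\log n)$.
\end{proof}

\begin{corollary}\label{cor:double}
Fix $0<\varepsilon<1/2$ and $d\ge1$. Suppose that every BNC with $n$ inputs, tree-width at most $k$ and non-zero $q$-bit conditional probabilities has an OBDD with loss at most $\varepsilon$ and size at most $F(k)(nq)^d$. Then $F(k)\ge2^{2^{\Omega(k)}}$.
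\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:const} with $\gamma=1/4-\varepsilon/2$ and $n=\lfloor2^{2^{ck}}\rfloor$. For large $k$ it gives $F(k)\ge n^{ck}/(nq)^d\ge n$.
\end{proof}

\subsection{The Trade-Off Between Tree-Width and Error}

\begin{theorem}\label{thm:trade}
There are constants $c,\varepsilon_0,k_0>0$ such that the following holds for all sufficiently large $n$, all integers $k_0\le k\le n^{1/4}$ and all $0<\varepsilon\le\varepsilon_0$. There is a BNC with $n$ inputs, tree-width at most $k$ and $O(\log n)$-bit conditional probabilities in $[1/4,3/4]$, for which every OBDD with loss at most $\varepsilon$ has width at least
\[
2^{\,ck\,\min\{\log n,\ (1/\varepsilon)^{ck}\}} .
\]
\end{theorem}

Here $a$ will be large, so Proposition~\ref{prop:value} needs a close approximation of the value of the polynomial. The next lemma extracts one from an approximation of its sign. This is the purpose of the variables $\sigma$. The implied constants in this subsection are absolute.

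\begin{lemma}\label{lem:sign}
Let $0<\delta\le1/80$ and $W\ge2$, and let $M\ge(2\ln W)/\delta^2$ be even. Let $p$ be the polynomial of $M$ blocks. Suppose that an OBDD $h$ of width at most $W$ differs from $f=\sgn(p)$ on at most a fraction $\delta$ of the inputs. Then there are $M/2$ blocks, with polynomial $p'$, and a real-valued OBDD $g$ of width at most $W$, such that $\|p'-g\|^2=O(\delta^{1/12})$.
\end{lemma}
\begin{proof}
Take a cut with exactly $M/2$ of the $\sigma$-variables on each side. Write $p=p_L+p_R+p_\times$, where $p_L$ and $p_R$ collect the terms with all variables in $L$ and in $R$, respectively. Let $\xi=\|p_\times\|^2$ be the fraction of the remaining terms. We first show that $\xi$ is small.

Write $p_\times=\sum_FU_F\chi_F$, summing over the non-empty $F\subseteq R$ with $U_F\ne0$, where $U_F$ depends on the variables in $L$. Each $F$ belongs to a single block. If $F$ contains a $z$-variable, then $U_F$ is a multiple of one non-constant parity. Otherwise each parity in $U_F$ has its own $z$-variable. In both cases $U_F/\|U_F\|$ is a sign sum.

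Let $\theta_i$ be the maximum of $\|\E[U_F\mid m]\|^2/\|U_F\|^2$ over the sets $F$ of block $i$, or 0 if there are none. Different blocks are independent, so $\sum_i\theta_i\le2\ln W$ by Lemma~\ref{lem:level}. Within one block, $\sum_F\|U_F\|^2\le1/M$. As $h$ is a function of $m$ and the variables in $R$,
\[
\langle h,p_\times\rangle^2\le\sum_F\|\E[U_F\mid m]\|^2\le\frac1M\sum_i\theta_i\le\delta^2 .
\]
On the other hand, $f$ is symmetric in the $y_j$, so $\langle f,p_\times\rangle=\xi\,\E|p|$. H\"older's inequality and $\E p^4\le3$ give $\E|p|\ge1/2$. Since $\|f-h\|\le2\sqrt\delta$,
\[
\xi/2\le\delta+2\sqrt{\delta\xi}\le5\delta+\xi/4,
\]
and so $\xi\le20\delta$.

Every term contains the variable $\sigma$ of its block. Therefore $\|p_L\|^2$ and $\|p_R\|^2$ lie in $[1/2-\xi,1/2]\subseteq[1/4,1/2]$. As $T\ge M\ge\delta^{-2}$, the Berry--Esseen theorem applies to $p_R$ and to $p_L+p_R$ with error $O(\delta)$. The latter sum is independent of $p_\times$, so
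\[
\Pr\big(h\ne\sgn(p_L+p_R)\big)\le\delta+\Pr\big(|p_L+p_R|\le|p_\times|\big)=O(\delta+\E|p_\times|)=O(\sqrt\delta).
\]

Next we show that $m$ almost determines $p_L$. Sample $m$, and then two conditionally independent assignments to $L$ leading to $m$. Each is uniformly distributed. Let $Y,Y'$ be the corresponding values of $p_L$. Extend both by the same independent uniform assignment to $R$. Then $h$ has the same value on the two inputs, so $\sgn(Y+p_R)\ne\sgn(Y'+p_R)$ with probability $O(\sqrt\delta)$. With $s=\|p_R\|$, the Berry--Esseen theorem gives
\[
\E\,|\Phi(Y/s)-\Phi(Y'/s)|=O(\sqrt\delta).
\]
Define $\omega>0$ by $e^{-\omega^2}=\delta^{1/6}$. On $[-\omega,\omega]$ the derivative of $\Phi(\cdot/s)$ is at least $e^{-2\omega^2}/2$. So the event $|Y|,|Y'|\le\omega$ contributes $O(\omega e^{2\omega^2}\sqrt\delta)=O(\omega\delta^{1/6})$ to $\E(Y-Y')^2$. Its complement has probability at most $4e^{-\omega^2}$ by Hoeffding's inequality. As $\E(Y-Y')^4=O(1)$, the complement contributes $O(\delta^{1/12})$ by the Cauchy--Schwarz inequality. Thus
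\[
\|p_L-\E[p_L\mid m]\|^2=\tfrac12\E(Y-Y')^2=O(\delta^{1/12}).
\]

Let $p'$ be the polynomial of the blocks with $\sigma\in L$. Then $\|p'-\sqrt2\,p_L\|^2\le2\xi$. So $g=\sqrt2\,\E[p_L\mid m]$ has the required error. It is computed by following $h$ up to the cut and ignoring the remaining variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
We will have $k_0\ge1/c$. Then the claimed bound is the same for all $\varepsilon\le1/\log n$, so we may assume $\varepsilon\ge1/\log n$. Take $\rho=1/2$ and $b=1$, so that $\Delta=r=16$. Let
\[
a=\lfloor\varepsilon^{-1/25}\rfloor,\quad K=\lfloor k/112\rfloor,\quad
D=\min\{a^K,\lfloor\tfrac14\log_{16}n\rfloor\},\quad M=2\lceil KD/\varepsilon\rceil .
\]
For small $\varepsilon_0$ and large $k_0$ we have $a\ge2$ and $K\ge1$. The network has tree-width at most $k$ and $O(k^2n^{1/4}\log^3n)\le n$ inputs. Choose $\beta$ with $1/4<\beta\sqrt T\le1/2$.

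Let $h$ have loss at most $\varepsilon$ and width $W$. Counting both sinks, $W\ge2$. We show that $\ln W\ge KD/64$, and for this we may assume $\ln W\le KD$. By (\ref{eq:dens}), half the absolute difference of the two densities is
\[
(1-\beta^2)^{T/2}\sinh\big(|p|\sqrt T\operatorname{artanh}\beta\big)\ge(1-\beta^2T/2)\,\beta\sqrt T\,|p|\ge|p|/5 .
\]
So (\ref{eq:loss}) gives $\E[\,|p|\cdot\mathbf 1_{h\ne f_N}]\le5\varepsilon$ under the uniform distribution. As $T\ge1/\varepsilon$, the Berry--Esseen theorem implies
\[
\Pr(h\ne f_N)\le\Pr(|p|\le\sqrt\varepsilon)+5\sqrt\varepsilon\le c_1\sqrt\varepsilon
\]
for a constant $c_1\ge1$. If $\varepsilon_0$ is small, Lemma~\ref{lem:sign} applies with $\delta=c_1\sqrt\varepsilon$. It gives $p'$ and $g$ with
\[
(1+2a)\|p'-g\|^2=O(\varepsilon^{1/24-1/25})\le1/8 .
\]
Proposition~\ref{prop:value} now gives $\ln W\ge KD/64$. Finally, $K=\Omega(k)$ and $a^K\ge\varepsilon^{-K/50}$, which proves the theorem for a small enough $c$.
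\end{proof}

\section{A Doubly Exponential Upper Bound}\label{sec:upper}

In this section we show that Corollary~\ref{cor:double} is tight up to a factor $\log k$ in the top exponent. The bound concerns the loss, and not the additive or multiplicative error.

\begin{theorem}\label{thm:upper}
Let $k\ge1$ and $0<\varepsilon\le1/2$. Every BNC with $n$ inputs, tree-width at most $k$ and non-zero $q$-bit conditional probabilities has an OBDD with loss at most $\varepsilon$ and size at most $2^{(k/\varepsilon)^{O(k)}}qn^3$.
\end{theorem}

We use the argument of Dvo\v{r}\'ak and Sereni~\cite[Theorem~28]{DS}, with the same deletion probability at each level of the induction.

\begin{lemma}\label{lem:ds}
Let $G$ have tree-width at most $k$, and let $a\ge2$ be an integer. There is a random vertex set $Y$, containing each vertex with probability at most $k/a$, such that $G-Y$ always has an elimination forest of depth at most $a^k$.
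\end{lemma}
\begin{proof}
The case $k=0$ is trivial. For $k\ge1$ we may add edges so that $G$ is connected and chordal. Divide it into layers by the distance from a fixed vertex. Each layer has tree-width at most $k-1$, because contracting the earlier layers creates a vertex adjacent to all of it. The neighbors of a component of layer $i$ in layer $i-1$ form a clique. Indeed, two non-adjacent ones would lie on an induced cycle of length at least 4, through the component and the earlier layers.

Let $Y$ consist of the layers in a random residue class modulo $a$, together with the sets given by induction for all components of all layers. For each component of a remaining layer, take its elimination forest. Attach its roots to the deepest remaining vertex of its clique of neighbors in the previous layer, if there is one. This gives an elimination forest of $G-Y$. A root-to-leaf path meets fewer than $a$ layers, each in at most $a^{k-1}$ vertices.
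\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The log-odds of $N$ is $p=\varphi_0+\sum_{i=1}^n\varphi_i$, where
\[
\varphi_0=\ln\frac{P_N(C=1)}{P_N(C=-1)},\qquad
\varphi_i=\ln\frac{P_N(x_i\mid x_{\Pi_i},C=1)}{P_N(x_i\mid x_{\Pi_i},C=-1)} .
\]
If a class has probability at most $\varepsilon$, then a constant function suffices. So assume $|\varphi_0|\le\ln(1/\varepsilon)$. Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Apply Lemma~\ref{lem:ds} to the moral graph with $a=\lceil k(k+1)/\delta^5\rceil$. Let $Z$ be the set of indices whose family meets $Y$, and let $\bar Z=[n]\setminus Z$. Each index belongs to $Z$ with probability at most $\delta^5$.

Put $\tilde p=\varphi_0+\sum_{i\in\bar Z}\varphi_i$. Let $h$ be the sign of this sum after rounding the values of each $\varphi_i$, $i\in\bar Z$, to multiples of $\delta/n$. The rounding changes the sum by at most $\delta$. An OBDD computes $h$ by traversing the elimination forest in depth-first order. It stores the at most $a^k$ bits on the current path and a partial sum. As $|\varphi_i|\le q$, the sum has $O(qn^2/\delta)$ possible values. This gives the claimed size.

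We claim that with probability $1-O(\delta)$ over $Z$ and an independent $(X,C)\sim P_N$,
\begin{equation}\label{eq:either}
C\tilde p>\delta\qquad\text{or}\qquad|\tilde p-p|\le\delta .
\end{equation}
This implies the theorem. Indeed, inputs with $|p|\le2\delta$ contribute at most $\tanh\delta\le\delta$ to (\ref{eq:loss}). The other inputs contribute at most $P_N(h\ne C,\ Cp>2\delta)$, and this event is excluded by (\ref{eq:either}). So some choice of $Y$ gives loss $O(\delta)\le\varepsilon$.

The claim is proved by a standard argument with Hellinger martingales (see~\cite{JS}). By symmetry, condition on $C=1$. Reveal the inputs in a topological order. Let $H_i\in[0,1)$ be defined by $\E[e^{-\varphi_i/2}\mid\text{past}]=1-H_i$, and note that $\E[e^{-\varphi_i}\mid\text{past}]=1$. For $I\subseteq[n]$ put $\Gamma_I=\prod_{i\in I}e^{-\varphi_i/2}$ and $H_I=\sum_{i\in I}H_i$. If the membership of each $i$ in $I$ is determined before $X_i$ is revealed, then
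\[
\E\,\Gamma_I^2=1,\qquad\E\Big[\Gamma_I\prod_{i\in I}(1-H_i)^{-1}\Big]=1 .
\]
Fix $Z$. The second identity and Markov's inequality give
\begin{equation}\label{eq:large}
\Pr\big(H_{\bar Z}\ge2\ln(1/\delta),\ \Gamma_{\bar Z}\ge\delta\big)\le\delta .
\end{equation}
Let $I$ be the longest initial segment of $Z$ with $H_I\le4\delta^3$. The identities apply to $I$, as $H_i$ is determined before $X_i$ is revealed. They give $\E\Gamma_I\ge1-4\delta^3$, and hence $\E(\Gamma_I-1)^2\le8\delta^3$. Therefore
\begin{equation}\label{eq:small}
\Pr\big(H_Z\le4\delta^3,\ |\Gamma_Z-1|>\delta/4\big)\le128\delta .
\end{equation}
For every fixed input, Markov's inequality over $Z$ gives $H_Z\le\delta^4H_{[n]}$ with probability at least $1-\delta$. In that case $H_Z\le2\delta^4H_{\bar Z}$.

Suppose that this holds and that the events in (\ref{eq:large}) and (\ref{eq:small}) do not. If $H_{\bar Z}\ge2\ln(1/\delta)$, then $\tilde p=\varphi_0-2\ln\Gamma_{\bar Z}>\ln(1/\delta)>\delta$. Otherwise $H_Z\le4\delta^4\ln(1/\delta)\le4\delta^3$, so $|\tilde p-p|=2|\ln\Gamma_Z|\le\delta$. This proves (\ref{eq:either}).
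\end{proof}

For constant loss, we leave open the gap between $2^{2^{\Omega(k)}}$ and $2^{2^{O(k\log k)}}$. We also do not know whether a bound like that of Theorem~\ref{thm:upper} holds for the additive error of arbitrary classifiers. Finally, the terms of our polynomials have degree up to $k+1$, and it would be interesting to determine the dependence on tree-width for quadratic threshold functions.

\end{document}
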